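# Unbiased estimators of gradients with Gaussian-width variance, and derivative-free convex optimization in every norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study considers the estimation of the gradient $G^{-1}\nabla f$ from exact function values, where $G$ is the tensor metric of possibly non-independent inputs. The function is $2$-smooth and $1$-Lipschitz for an arbitrary known norm on $\mathbb R^d$, whose dual unit ball is $K$. An unbiased estimator is constructed that uses $O(N)$ evaluations in expectation and has mean squared error (MSE) $O(\omega(G^{-1}K)^2/N)$, where $\omega$ is the Gaussian width. A localized version is minimax among all unbiased adaptive estimators, up to constants in the budget and a factor $O(\kappa^2)$ in the MSE. Here $\kappa=O(\log 2d)$ is the K-convexity constant of the norm. The estimator is then applied to stochastic optimization of $1$-Lipschitz convex functions over the unit ball of an arbitrary norm, when each sampled function can be evaluated repeatedly. An expected number $\widetilde O(d/\varepsilon^2+d^{3/2}/\varepsilon)$ of evaluations gives accuracy $\varepsilon$, against the previous general bound $O(d^2/\varepsilon^2)$. For every norm, this is optimal up to logarithms when $\varepsilon\le c\,d^{-1/2}$.

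**Keywords:** Dependent variables; Gradients; Gaussian width; Optimal estimators; Zeroth-order optimization

## 1. Introduction

The gradient of a function evaluated at non-independent variables has the form $\operatorname{grad}f=G^{-1}\nabla f$, with $G$ a known tensor metric [14]. Finite difference methods (FDMs) compute it from $d+1$ model runs. Monte-Carlo (MC) schemes [2, 3, 10, 19, 26, 27] work with any sample size $N$, but their MSE is of order $d/N$. Whether randomization offers a real advantage over FDMs has therefore been questioned [6, 25].

Lamboni [15] addressed this question with $\ell_p$-spherical directions. He announced the rate $d^{2/p}/N$ for $2\le p\ll d$, and hence a dimension-free rate for $p>\log d$. That rate does not hold for his estimator: Proposition 1 shows that its MSE can be at least $(d-1)/N$, whatever $p$. The quantity $d^{2/p}$ is nevertheless meaningful. It is the order of the squared Gaussian width of the set of gradients of functions that are Lipschitz for the $\ell_p$-norm. This suggests asking whether, for every norm and every metric, the dimension can be replaced by a squared Gaussian width.

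For sparse, summable or low-rank gradients, signal recovery already gives accurate estimates from few evaluations [4, 7, 13, 28]. These estimates are biased in general, so their errors need not average out in stochastic optimization. Cheap unbiased subgradients are known for special functions, such as Lovász extensions [5].

The same question arises in optimization. Consider stochastic convex functions that are $1$-Lipschitz for a norm, to be minimized over its unit ball. For the Euclidean norm, the number of evaluations needed for accuracy $\varepsilon$ is of order $d/\varepsilon^2$, and the same holds for the $\ell_1$-norm up to a logarithm [3, 10, 26]. For a general norm, the best bound known to us is $O(d^2/\varepsilon^2)$, which follows from [26] and John's theorem. For deterministic functions, cutting-plane methods use $\widetilde O(d^2)$ evaluations [16, 23].

This paper proves three results, all for exact evaluations and with costs counted in expectation.

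1. For $1$-Lipschitz and $2$-smooth functions, an unbiased gradient estimator has $O(1)$ cost and second moment $O(\omega(G^{-1}K)^2)$. The same holds for the smoothed gradient of a $1$-Lipschitz convex function (Theorem 1).
2. For $2$-smooth functions, a localized Gaussian width determines the minimax MSE of unbiased estimators, up to the K-convexity constant and constants in the budget (Theorem 2). For $G=I$, the $\ell_p$-norm with fixed $p\in[2,\infty)$, and budgets between a constant and $d/64$, this MSE is exactly of order $d^{2/p}/N$.
3. In every norm, stochastic convex optimization takes $\widetilde O(d/\varepsilon^2+d^{3/2}/\varepsilon)$ evaluations, provided that a sampled function can be evaluated repeatedly. The term $d/\varepsilon^2$ is necessary in every norm, up to logarithms, for $\varepsilon\le c/\log 2d$ (Theorems 3 and 4). In particular, constant accuracy takes $\widetilde O(d^{3/2})$ evaluations.

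| Norm | Variance × cost, classical MC | Variance × cost, this paper | Optimization, from [26] | Optimization, this paper |
|---|---|---|---|---|
| $\ell_2$ | $d$ | $d$ | $d/\varepsilon^2$ | $d/\varepsilon^2$ |
| $\ell_p$, $2<p<\infty$ | $d$ | $p\,d^{2/p}$ | $d^{2-2/p}/\varepsilon^2$ | $p\,d/\varepsilon^2$ |
| $\ell_\infty$ | $d$ | $\log d$ | $d^2/\varepsilon^2$ | $d\log d/\varepsilon^2$ |
| Spectral, $\sqrt d\times\sqrt d$ matrices | $d$ | $\sqrt d$ | $d^{3/2}/\varepsilon^2$ | $d/\varepsilon^2$ |
| Arbitrary | $d\operatorname{diam}(K)^2$ | $\omega(K)^2$ | $d^2/\varepsilon^2$ | $\widetilde O(d/\varepsilon^2+d^{3/2}/\varepsilon)$ |

*Table 1. Upper bounds, up to constants, for $1$-Lipschitz functions and $G=I$. Classical schemes use two evaluations per sample. The proposed ones use a random number with bounded mean.*

Several ingredients are borrowed:

- debiasing by a randomized telescoping sum [18, 24], which was applied to the bandwidth of gradient estimators in [17];
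- projection of a linear estimate onto a constraint set [22];
- computation of subgradients at randomly perturbed points [16];
- the analysis of Gaussian smoothing in online learning [1].

Two steps are new. The sample sizes are chosen so that the same sum, which is bounded by the width, controls both the cost and the variance. In optimization, the estimator is then tuned at every step to a metric whose width is controlled by K-convexity.

Section 2 defines the estimator, and Section 3 gives the convergence analysis. Section 4 discusses computational issues, and Section 5 concludes.

## 2. Multilevel estimators of dependent gradients

### 2.1. Notation

The Euclidean norm is $|\cdot|$, its unit ball is $\mathcal B$, and $\|\cdot\|_F$ is the Frobenius norm. An arbitrary norm $\|\cdot\|$ on $\mathbb R^d$ is given, with dual norm $\|\cdot\|_*$ and dual unit ball $K$. The letter $V$, with or without an index, denotes a standard Gaussian vector. We write $\|Z\|_{L^q}=(\mathbb E|Z|^q)^{1/q}$. The constants $C,c>0$ are absolute and may change from line to line, and $\widetilde O$ hides logarithmic factors.

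For a compact convex set $\mathcal C$, let $\Pi_{\mathcal C}$ be the Euclidean projection, and let $\omega(\mathcal C)=\mathbb E\max_{u\in\mathcal C}\langle V,u\rangle$. Restricting the maximum to two points gives

$$\operatorname{diam}\mathcal C\le\sqrt{2\pi}\,\omega(\mathcal C).\tag{1}$$

The *K-convexity constant* $\kappa\ge1$ of the norm is the least number such that

$$\mathbb E\|UV\|^2\le\kappa^2\,\mathbb E\|\phi(V)\|^2,\qquad U:=\mathbb E[\phi(V)V^{T}],\tag{2}$$

for every square-integrable $\mathbb R^d$-valued function $\phi$ of a standard Gaussian vector of any dimension. Three classical facts will be used.

- **(F1)** [21, Chapter 2] The dual norm has the same constant $\kappa$, and $\kappa\le C\log 2d$. For $\ell_p$-norms with $1<p<\infty$, $\kappa$ is bounded in terms of $p$ alone.
- **(F2)** [11], [21, Chapter 3] After a suitable linear change of variables, $\lambda:=(\mathbb E\|V\|^2)^{1/2}$ and $\lambda_*:=(\mathbb E\|V\|_*^2)^{1/2}$ satisfy $\lambda\lambda_*\le\kappa d$.
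- **(F3)** [12] If $A$ is a $k\times d$ standard Gaussian matrix and $\mathcal S$ is a non-empty closed subset of the unit sphere, then $\mathbb E\min_{u\in\mathcal S}|Au|\ge k/\sqrt{k+1}-\mathbb E\max_{u\in\mathcal S}\langle V,u\rangle$.

### 2.2. Dependent gradients and their directional values

Fix $x\in\mathbb R^d$, and let $G^{-1}$ be the generalized inverse of the tensor metric at $x$. We only use the fact that it is a known, symmetric and positive semi-definite matrix. For independent inputs, $G=I$.

Changing the law of the directions does not remove the dimension from the usual MC estimator.

**Proposition 1.** *Let $W_1,\dots,W_N$ be i.i.d. with $\mathbb E[W_1W_1^T]=\sigma^2I$, and let*

$$\widehat g=\frac1{2Nh\sigma^2}\sum_{i=1}^N\{f(x+hW_i)-f(x-hW_i)\}W_i .$$

*For at least one of the functions $f(y)=y_k$, $k=1,\dots,d$, we have $\mathbb E|\widehat g-\nabla f|^2\ge(d-1)/N$.*

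*Proof.* The MSE equals $N^{-1}(\sigma^{-4}\mathbb E[W_{1,k}^2|W_1|^2]-1)$. Average over $k$ and use $\mathbb E|W_1|^4\ge d^2\sigma^4$. ∎

These functions are $1$-Lipschitz for every $\ell_p$-norm. Hence Theorem 1 of [15] cannot hold as stated for $p>2$. Its proof bounds the Euclidean norm of a uniform point of the $\ell_p$-sphere independently of $d$, whereas that norm is of order $d^{1/2-1/p}$.

We work under one of two assumptions. Other Lipschitz constants are handled by scaling.

**Assumption (A1).** *The function $f:\mathbb R^d\to\mathbb R$ is $1$-Lipschitz for $\|\cdot\|$, and $|f(x+v)-f(x)-\langle\nabla f(x),v\rangle|\le M_2|v|^2$ for all $v$, with $M_2>0$ known.*

**Assumption (A2).** *The function $f:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz for $\|\cdot\|$.*

Put $Y=x$ under (A1). Under (A2), put $Y=x+\delta V_0$ for a chosen $\delta>0$, so that $f$ is almost surely differentiable at $Y$. Given a symmetric positive semi-definite matrix $B$, such as $G^{-1}$, the target is

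$$\theta:=B\nabla f(Y)\in BK .$$

Let $w>0$ and $\sigma_j:=2^{-j}w$. A *probe of level $j\ge1$* draws a fresh $V$ and returns a number $D$ such that

$$|D-\langle V,\theta\rangle|\le\eta:=\frac{\sigma_j}{1+|V|}.\tag{3}$$

Since $\langle V,\theta\rangle$ is the derivative of $f$ at $Y$ along $v=BV$, a probe can be computed from function values. If $v=0$, take $D=0$. Otherwise, take $D=\{f(Y+hv)-f(Y)\}/h$, with the following bandwidth.

- Under (A1), $h=\eta/(M_2|v|^2)$.
- Under (A2), start from $h=2^{-j}\eta\delta/(\|v\|\,|v|)$. Halve $h$ until the forward and backward difference quotients differ by at most $\eta$. By convexity, the derivative lies between them, so (3) holds.

### 2.3. The estimator

Let $\mathcal C$ be a compact convex set known to contain $\theta$. Choose $\theta_0\in\mathcal C$ and $w\ge\omega(\mathcal C)$ with $w>0$. The basic choice is $\mathcal C=BK$ and $\theta_0=0$. Level $j\ge1$ has two steps.

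1. Make $k_j:=\lceil2^{2+j/2}\rceil$ probes $(V_i',D_i')$ of level $j$, and set
$$\widehat r_j^{\,2}:=\frac1{k_j}\sum_{i=1}^{k_j}\big(D_i'-\langle V_i',\theta_{j-1}\rangle\big)^2,\qquad m_j:=1+\big\lfloor\widehat r_j^{\,2}/\sigma_j^2\big\rfloor .$$
2. Make $m_j$ further probes $(V_i,D_i)$ of level $j$, and set
$$\theta_j:=\Pi_{\mathcal C}\Big(\theta_{j-1}+\frac1{m_j}\sum_{i=1}^{m_j}\big(D_i-\langle V_i,\theta_{j-1}\rangle\big)V_i\Big).$$

Draw an independent integer $J$ with $\mathbb P(J=j)=2^{-j}$, $j\ge1$. Run the levels $1,\dots,J$ only, and return

$$\widehat\theta:=\theta_0+2^J(\theta_J-\theta_{J-1}).\tag{4}$$

## 3. Convergence analysis

### 3.1. Bias and mean squared error

Level $j$ behaves like the projection of $\theta+\sigma_jV$ onto $\mathcal C$. Define

$$R(\sigma):=\mathbb E|\Pi_{\mathcal C}(\theta+\sigma V)-\theta|^2 .$$

**Lemma 1.** *Let $\theta\in\mathcal C$.*

*(i) For $v\in\mathbb R^d$, $\sigma>0$ and $\rho\ge0$,*
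$$|\Pi_{\mathcal C}(\theta+\rho v)-\theta|\le\max(1,\rho/\sigma)\,|\Pi_{\mathcal C}(\theta+\sigma v)-\theta|.$$

*(ii) $\sum_{j\ge1}R(\sigma_j)/\sigma_j\le4\,\omega(\mathcal C)$.*

*Proof.* See Appendix A. ∎

Point (i) is classical [8]. Point (ii) is a dyadic form of the known relation between the width and the integrated risk of least squares [20, 29]; see also [9].

**Lemma 2.** *Let $e_j:=\mathbb E|\theta_j-\theta|^2$, with all expectations conditional on $Y$. For $j\ge1$,*

$$e_j\le27R(\sigma_j)+75\sigma_j^2,\qquad \mathbb E\,m_j\le3+2e_{j-1}/\sigma_j^2 .$$

*Moreover, $\|\theta_j-\theta\|_{L^q}\le Cq^2\sqrt d\,\sigma_j$ for all $j\ge0$ and all even $q\ge2$.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *Assume (A1) or (A2). The estimator (4) uses at most $C$ evaluations of $f$ in expectation. Conditionally on $Y$,*

$$\mathbb E\,\widehat\theta=\theta,\qquad\mathbb E|\widehat\theta-\theta|^2\le\mathbb E|\widehat\theta-\theta_0|^2\le Cw^2,$$

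*and $\|\widehat\theta-\theta_0\|_{L^q}\le Cq^2\sqrt d\,w$ for all even $q\ge2$.*

*Proof.* See Appendix C. ∎

**Corollary 1.** *Let $B=G^{-1}\neq0$, $\mathcal C=BK$, $\theta_0=0$ and $w=\omega(\mathcal C)$. The average of $N$ independent copies of (4) uses at most $CN$ evaluations in expectation. It is unbiased for $\operatorname{grad}f(x)$ under (A1), and for $G^{-1}\nabla f_\delta(x)$ under (A2), where $f_\delta(x)=\mathbb Ef(x+\delta V)$. In both cases,*

$$\mathrm{MSE}\le C\,\omega(G^{-1}K)^2\,N^{-1}=C\,\big(\mathbb E\|G^{-1}V\|\big)^2N^{-1}.$$

*Proof.* Each copy has the stated mean, and its second moment is at most $Cw^2$. ∎

**Remark 1. Dependent inputs.** For the Euclidean norm, the MSE is at most $C\|G^{-1}\|_F^2/N$. For the $\ell_\infty$-norm, it is at most $C\log(2d)\max_k(G^{-2})_{kk}/N$.

### 3.2. Optimality among unbiased estimators

Consider all randomized, adaptive estimators of $\operatorname{grad}f(x)$ which, for every $f$ satisfying (A1), are unbiased and use at most $N$ evaluations in expectation. Let $\mathcal R(N)$ be the infimum of their worst-case MSEs. The lower bounds of this paper rest on the next lemma.

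**Lemma 3.** *Let $\mathcal E\subset\mathbb R^d$ be a symmetric Borel set, and let $\xi=V\mathbf 1_{\{V\in\mathcal E\}}$. Suppose that a randomized algorithm adaptively observes $\tau$ linear functionals of $\xi$, with $\tau$ random, and returns a square-integrable vector $Z$. Then*

$$\mathbb E\langle Z,\xi\rangle\le\big(8\,\mathbb E\tau\;\mathbb E|Z|^2\big)^{1/2}.$$

*Proof.* See Appendix D. ∎

Define the localized width and the critical radius by

$$\omega_r:=\omega(G^{-1}K\cap r\mathcal B),\qquad r_N:=\inf\{r>0:\ \omega_r\le r\sqrt N\}.$$

Note that $r_N^2\le\omega(G^{-1}K)^2/N$.

**Theorem 2.** *For every norm, every metric and every integer $N\ge1$,*

$$\mathcal R(CN)\le C\,r_N^2,\qquad\mathcal R(N)\ge\frac{r_{64N}^2}{16\kappa^2}.$$

**Corollary 2.** *Let $G=I$ and $C\le N\le d/64$.*

*(i) For the $\ell_p$-norm with $2\le p\le\infty$,*
$$c\,d^{2/p}N^{-1}\le\mathcal R(N)\le C\min(p,\log2d)\,d^{2/p}N^{-1}.$$

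*(ii) For the spectral norm on $n\times n$ matrices, with $d=n^2$,*
$$c\sqrt d\,N^{-1}\le\mathcal R(N)\le C\sqrt d\,N^{-1}.$$

*Proof of both statements.* See Appendix E. ∎

For fixed $p$, the rate announced in [15] is thus the exact rate of unbiased estimation, once $p$ refers to the Lipschitz condition. The case $p=2$ shows that no unbiased estimator is dimension-free for Euclidean-Lipschitz functions with independent inputs.

### 3.3. Derivative-free convex optimization in an arbitrary norm

Let $\mathcal X$ be a non-empty closed convex subset of the unit ball of $\|\cdot\|$. Let $f_1,\dots,f_T$ be a fixed, unknown sequence of functions satisfying (A2). At step $t$, the algorithm chooses $y_t\in\mathcal X$, and it may then evaluate $f_t$ at points of $\mathbb R^d$.

This problem is invariant under linear changes of variables, so we use the coordinates of (F2). For $a>0$, define

$$\Phi_0(s):=\max_{y\in\mathcal X}\langle s,y\rangle,\qquad\Phi(s):=\mathbb E\,\Phi_0(s+aV).$$

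**Lemma 4.** *Let $s\in\mathbb R^d$ and $H=\nabla^2\Phi(s)$.*

*(i) $\nabla\Phi(s)\in\mathcal X$, $H\succeq0$ and $\mathbb E\|aHV\|\le\kappa$.*

*(ii) For every $b\ne0$,*
$$\Phi(s+b)-\Phi(s)-\langle\nabla\Phi(s),b\rangle\le2\,b^THb+3\|b\|_*\exp\!\big(-a^2/(8|b|^2)\big).$$

*Proof.* See Appendix F. ∎

By Point (ii), the error of a gradient estimate matters mainly in the metric $H$. By Point (i), the set $HK$ has small width, wherever $s$ lies. This leads to the following algorithm. Put $S_0=0$ and $\delta=1/(T\lambda)$. At step $t$:

1. Choose $y_t=\nabla\Phi(S_{t-1})$, and set
$$H_t=\nabla^2\Phi(S_{t-1}),\qquad B_t=\big(a^2H_t^2+(\kappa/\lambda)^2I\big)^{1/2}.$$
2. Compute the estimator (4) for $f_t$ at $x=y_t$, with $B=B_t$, $\mathcal C=B_tK$, $\theta_0=0$ and $w=2\kappa$. Call the result $\widehat\theta_t$.
3. Set $\widehat b_t=B_t^{-1}\widehat\theta_t$ and $S_t=S_{t-1}-\widehat b_t$.

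**Theorem 3.** *For every norm, and for $a$ given by (10), the algorithm uses at most $C$ evaluations per step in expectation. For every $y\in\mathcal X$,*

$$\mathbb E\sum_{t=1}^T\{f_t(y_t)-f_t(y)\}\le C\kappa\Big(\sqrt{dT}+d^{3/2}\log^{5/2}(2d)\Big).$$

*Proof.* See Appendix G. ∎

Now let $\mathcal X$ be the whole unit ball, and let $f=\mathbb EF$, where the random function $F$ satisfies (A2). An algorithm may draw independent copies of $F$ and evaluate each of them repeatedly. It returns $\widehat y\in\mathcal X$. Let $\mathcal O(N)$ be the minimax value of $\mathbb Ef(\widehat y)-\min_{\mathcal X}f$ over algorithms that use at most $N$ evaluations in expectation on every instance.

**Theorem 4.** *For every norm on $\mathbb R^d$ and every $N\ge1$,*

$$\frac c\kappa\min\Big(1,\sqrt{\frac dN}\Big)\le\mathcal O(N)\le C\kappa\Big(\sqrt{\frac dN}+\frac{d^{3/2}\log^{5/2}(2d)}N\Big).$$

*In particular, if $N\ge d^2\log^5(2d)$, then $\mathcal O(N)$ equals $\sqrt{d/N}$ up to a factor $C\kappa\le C\log2d$ in each direction.*

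*Proof.* See Appendix H. ∎

**Remark 2. Norms for which the second term can be dropped.** Suppose that $\mathcal X\subset\rho\mathcal B$ in some coordinates. Projected stochastic gradient descent with the estimator (4), $B=I$ and $\delta$ small has error at most $C\rho\,\omega(K)/\sqrt N$, by its standard bound in terms of the second moment. For $\ell_p$-norms with $2\le p\le\infty$, this is at most $C\sqrt{\min(p,\log2d)\,d/N}$. For the spectral norm, it is at most $C\sqrt{d/N}$.

## 4. Computational issues

Besides function values, the estimator requires one Euclidean projection onto $\mathcal C$ per level, and $\mathbb EJ=2$. For $G=I$ and the $\ell_\infty$-norm, this projection is a soft-thresholding of the coordinates. For the spectral norm, it is a soft-thresholding of the singular values. Only an upper bound on the width is needed.

The bounds of this paper count function evaluations only. The algorithm of Theorem 3 also needs the change of variables in (F2) and the derivatives of $\Phi$, which depend on the norm and on $\mathcal X$ but require no evaluation of $f_t$.

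The number of evaluations is random, and the rare deep levels use small bandwidths. The results therefore do not cover strict two-point feedback or function values with additive noise. The constants have not been optimized, and no numerical performance is claimed.

## 5. Conclusion

For Lipschitz functions that are $2$-smooth or convex, the dimension in the variance of MC gradient estimators can be replaced by the squared Gaussian width of the set of possible gradients. This holds for every norm and every tensor metric. In the smooth case, the localized width characterizes unbiased estimation up to the K-convexity constant.

Adapting the metric at each step gives the rate $\sqrt{d/N}$ for derivative-free stochastic convex optimization in every norm, up to logarithms, once $N\ge d^2\log^5(2d)$. It remains open whether the term $d^{3/2}/N$ in Theorem 4 can be removed for all norms.

## Appendix A. Proof of Lemma 1

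(i) Assume $\rho>0$. Put $u=\Pi_{\mathcal C}(\theta+\sigma v)-\theta$ and $u'=\Pi_{\mathcal C}(\theta+\rho v)-\theta$. The variational inequalities of the projection give

$$\langle v-u/\sigma,\,u'-u\rangle\le0,\qquad\langle v-u'/\rho,\,u-u'\rangle\le0 .$$

Add them and use $\langle u,u'\rangle\le|u||u'|$. This yields $(|u'|/\rho-|u|/\sigma)(|u'|-|u|)\le0$. Hence $|u'|$ lies between $|u|$ and $(\rho/\sigma)|u|$.

(ii) Define

$$\psi(\sigma):=\mathbb E\max_{u\in\mathcal C}\Big\{\langle V,u-\theta\rangle-\frac{|u-\theta|^2}{2\sigma}\Big\}\in[0,\omega(\mathcal C)].$$

The maximizer is $\Pi_{\mathcal C}(\theta+\sigma V)$. Using it as a candidate for $\psi(2\sigma)$ gives $\psi(2\sigma)-\psi(\sigma)\ge R(\sigma)/(4\sigma)$. Sum this inequality over $\sigma=\sigma_j$. ∎

## Appendix B. Proof of Lemma 2

Fix $j\ge1$ and drop it from $\sigma_j,k_j,m_j,\widehat r_j$. Put $z=\theta-\theta_{j-1}=|z|\,u$ with $|u|=1$.

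*The sample size.* Let $\chi^2=k^{-1}\sum_i\langle V_i',u\rangle^2$. Given the earlier levels, $k\chi^2$ is chi-squared with $k$ degrees of freedom. By (3), $\big|\widehat r-|z|\chi\big|\le\sigma$. Thus $\mathbb E\widehat r^{\,2}\le2e_{j-1}+2\sigma^2$, which gives the bound on $\mathbb Em$.

Since $\sigma\sqrt m\ge\max(\sigma,\widehat r)$, we also have

$$s:=|z|/\sqrt m\le2\sigma/\chi .$$

For even $q\le k/2$, we have $\mathbb E\chi^{-q}=k^{q/2}/\{(k-2)(k-4)\cdots(k-q)\}\le2^{q/2}$. Hence

$$\|s\|_{L^q}\le2\sqrt2\,\sigma.\tag{5}$$

As $k\ge4$, this includes $q=2$.

*The update.* Condition on everything up to the choice of $m$. Write $V_i=\alpha_iu+V_i^\perp$ and $Q=\sum_{i=1}^m\alpha_i^2$. Take an additional independent $\alpha_0\sim\mathcal N(0,1)$, and put

$$g:=Q^{-1/2}\sum_{i=1}^m\alpha_iV_i^\perp+\alpha_0u .$$

Then $g$ is standard Gaussian, and it is independent of $Q$ and of the conditioning variables. A direct computation gives

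$$\frac1m\sum_{i=1}^m\langle V_i,z\rangle V_i=z+\rho g+\beta u,\qquad\rho:=s\sqrt{Q/m},\qquad\beta:=s\,\frac{Q-m}{\sqrt m}-\rho\alpha_0 .$$

By (3), the errors of the probes add a vector of length at most $\sigma$. The projection is non-expansive, so Lemma 1(i) yields

$$|\theta_j-\theta|\le\max(1,\rho/\sigma)\,|\Pi_{\mathcal C}(\theta+\sigma g)-\theta|+|\beta|+\sigma .$$

We have $\mathbb E\rho^2=\mathbb Es^2\le8\sigma^2$ and $\mathbb E\beta^2=3\,\mathbb Es^2\le24\sigma^2$. Since $\rho$ and $g$ are independent,

$$e_j\le3\{9R(\sigma)+24\sigma^2+\sigma^2\}.$$

*Higher moments.* Non-expansiveness also gives $|\theta_j-\theta|\le\rho|g|+|\beta|+\sigma$. Standard Gaussian moment bounds give, uniformly in $m$,

$$\|\sqrt{Q/m}\|_{L^q}\le\sqrt q,\qquad\|g\|_{L^q}\le\sqrt{qd},\qquad\|(Q-m)/\sqrt m\|_{L^q}\le Cq .$$

If $k_j\ge2q$, then (5) yields $\|\theta_j-\theta\|_{L^q}\le Cq\sqrt d\,\sigma_j$. If $k_j<2q$ or $j=0$, then $2^j\le q^2$. In that case (1) gives $|\theta_j-\theta|\le\sqrt{2\pi}\,q^2\sigma_j$. ∎

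## Appendix C. Proof of Theorem 1

Condition on $Y$, and regard the whole sequence $(\theta_j)$ as defined independently of $J$. By (1) and Lemmas 1 and 2,

$$\sum_{j\ge0}2^je_j\le(2\pi+108+75)w^2\le190\,w^2.\tag{6}$$

Hence $\sum_j(\theta_j-\theta_{j-1})$ converges absolutely in $L^2$ to $\theta-\theta_0$. Therefore $\mathbb E\widehat\theta=\theta$, and

$$\mathbb E|\widehat\theta-\theta|^2\le\mathbb E|\widehat\theta-\theta_0|^2=\sum_{j\ge1}2^j\,\mathbb E|\theta_j-\theta_{j-1}|^2\le6\sum_{j\ge0}2^je_j\le Cw^2 .$$

By Lemma 2, we also have $\|\widehat\theta-\theta_0\|_{L^q}\le\sup_j2^j\|\theta_j-\theta_{j-1}\|_{L^q}\le Cq^2\sqrt d\,w$.

Level $j$ is run with probability $2^{1-j}$. By (6), the expected number of probes is at most

$$\sum_{j\ge1}2^{1-j}\Big(k_j+3+\frac{2\cdot4^je_{j-1}}{w^2}\Big)\le C+\frac8{w^2}\sum_{j\ge0}2^je_j\le C.\tag{7}$$

Under (A1), each probe costs one evaluation besides $f(Y)$, and the proof is complete.

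Under (A2), the halvings of $h$ must be counted. Fix $v$ and $h$, and let $\phi(y)=\{f(y+hv)-f(y)\}/h$, so that $|\phi|\le\|v\|$. The gap between the two difference quotients is $\phi(Y)-\phi(Y-hv)\ge0$. The laws of $Y$ and $Y-hv$ are at total variation distance at most $h|v|/(2\delta)$. So the mean of the gap over $Y$ is at most $h\|v\||v|/\delta$.

By Markov's inequality, trial number $i=0,1,\dots$ of a probe of level $j$ fails with probability at most $2^{-j-i}$, over $Y$ and $V$. Let $n_j(Y)$ be the expected number of failed trials of such a probe, given $Y$. Then $\mathbb E\sum_jn_j(Y)\le2$.

The decision to make a probe precedes the drawing of its direction. By (7), the expected number of evaluations given $Y$ is therefore at most $1+C\{1+\sum_jn_j(Y)\}$. It remains to average over $Y$. ∎

## Appendix D. Proof of Lemma 3

Run the algorithm on $V$ instead of $\xi$, with the same internal randomness. The two runs agree when $V\in\mathcal E$.

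Apply the Gram–Schmidt procedure to the successive queries and then to the output, skipping dependent vectors. Complete the result to an orthonormal basis. Each basis vector is determined by the internal randomness and by the coordinates of $V$ along the preceding vectors. Hence these coordinates $\zeta_1,\dots,\zeta_d$ are i.i.d. standard Gaussian, and independent of the internal randomness.

Let $\Sigma=\max_{0\le t\le d}\sum_{i\le t}(\zeta_i^2-2)$. Since $\mathbb Ee^{(\zeta_1^2-2)/4}=\sqrt{2/e}<1$, the maximal inequality for supermartingales gives $\mathbb P(\Sigma>u)\le e^{-u/4}$. Thus $\mathbb E\Sigma\le4$.

When $V\in\mathcal E$, the vector $Z$ lies in the span of the first $\min(\tau+1,d)$ basis vectors. Otherwise $\xi=0$. In both cases,

$$\langle Z,\xi\rangle\le|Z|\,(2\tau+2+\Sigma)^{1/2}.$$

The event $\{\tau=0\}$ depends only on the internal randomness. It contributes nothing to $\mathbb E\langle Z,\xi\rangle$, because $\mathbb E\xi=0$. Finally,

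$$\mathbb E[(2\tau+2+\Sigma)\mathbf 1_{\{\tau\ge1\}}]\le2\,\mathbb E\tau+6\,\mathbb P(\tau\ge1)\le8\,\mathbb E\tau ,$$

and the Cauchy–Schwarz inequality gives the result. ∎

## Appendix E. Proofs of Theorem 2 and Corollary 2

Write $B=G^{-1}$.

*Upper bound.* Let $r>0$ satisfy $\omega_r\le r\sqrt N$. Apply (F3) with $k=N+1$ to $\mathcal S=\{u/r:u\in BK,\ |u|=r\}$. Since $(N+1)/\sqrt{N+2}>\sqrt N$, there are an $(N+1)\times d$ matrix $A$ and a number $\gamma>0$ such that $|Au|\ge\gamma$ for all $u\in BK$ with $|u|\ge r$. This is trivially true if $\mathcal S$ is empty.

Using $N+2$ evaluations, compute $A\theta$ by forward differences, with error less than $\gamma/2$. Let $\theta_0\in BK$ best fit these values. Then $|A(\theta-\theta_0)|<\gamma$. As $(\theta-\theta_0)/2\in BK$, it follows that

$$\theta\in\mathcal C:=\theta_0+2(BK\cap r\mathcal B).$$

Apply Theorem 1 to this set with $w=2r\sqrt N$, and average $N$ copies. The result is unbiased, its expected cost is at most $CN$, and its MSE is at most $Cr^2$. Take the infimum over $r$.

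*A general lower bound.* Let $U$ be a matrix and $L>0$ a number such that $\mathbb E\|UV\|_*^2\le L^2$, and such that $M:=BU$ is symmetric positive semi-definite. Let $\mathcal E=\{v:\|Uv\|_*\le4L\}$, so that $\mathbb P(V\notin\mathcal E)\le1/16$. Put $\xi=V\mathbf 1_{\{V\in\mathcal E\}}$.

The function $f(y)=\langle U\xi,y\rangle/(4L)$ satisfies (A1), and each of its values is a linear functional of $\xi$. Take an admissible estimator with finite worst-case MSE $\Delta$, and let $Z$ be $4L$ times its output. Then

$$\mathbb E[Z\mid\xi]=M\xi,\qquad\mathbb E|Z|^2\le16L^2\Delta+\|M\|_F^2 .$$

Since $\mathbb E(V^TMV)^2\le3(\operatorname{tr}M)^2$, the Cauchy–Schwarz inequality gives

$$\mathbb E\langle Z,\xi\rangle=\mathbb E[V^TMV\,\mathbf 1_{\{V\in\mathcal E\}}]\ge(1-\sqrt3/4)\operatorname{tr}M\ge\tfrac12\operatorname{tr}M .$$

Lemma 3 now yields

$$16L^2\,\mathcal R(N)\ge\frac{(\operatorname{tr}M)^2}{32N}-\|M\|_F^2.\tag{8}$$

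*Lower bound of Theorem 2.* Let $0<r<r_{64N}$, so that $\omega_r>8r\sqrt N$. Let $\phi(v)$ be a measurable maximizer of $\langle Bb,v\rangle$ over $\{b\in K:|Bb|\le r\}$, and put $U=\mathbb E[\phi(V)V^T]$. By (2) for the dual norm, we may take $L=\kappa$.

Almost everywhere, $B\phi$ is the gradient of the support function of $BK\cap r\mathcal B$. So $M=\mathbb E[B\phi(V)V^T]$ is the Hessian at the origin of the Gaussian smoothing of a convex function. It is therefore symmetric positive semi-definite. Its trace is $\omega_r$, and $\|M\|_F\le r$ by Bessel's inequality. Thus (8) gives $16\kappa^2\mathcal R(N)\ge r^2$. Let $r$ increase to $r_{64N}$.

*Corollary 2.* The upper bounds follow from Corollary 1. Indeed, $\mathbb E\|V\|_p\le C\min(p,\log2d)^{1/2}d^{1/p}$, and the expected spectral norm of $V$ is at most $2\sqrt n$.

For the lower bound in (i), note that $\|v\|_*\le d^{1/2-1/p}|v|$. Hence $U=d^{1/p-1}I$ is admissible with $L=1$, and (8) gives

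$$16\,\mathcal R(N)\ge d^{2/p}\Big(\frac1{32N}-\frac1d\Big)\ge\frac{d^{2/p}}{64N}.$$

In (ii), the dual norm is the nuclear norm, and $\|v\|_*\le d^{1/4}|v|$. So the same computation applies with $p=4$. ∎

## Appendix F. Proof of Lemma 4

(i) The function $\Phi_0$ is convex, and $\nabla\Phi_0\in\mathcal X$ almost everywhere. We have $\nabla\Phi(s)=\mathbb E\nabla\Phi_0(s+aV)$. Gaussian integration by parts gives $aH=\mathbb E[\nabla\Phi_0(s+aV)V^T]$. Now apply (2).

(ii) Let $u=|b|/a$. Both $\Phi_0$ and $\Phi$ are $1$-Lipschitz for $\|\cdot\|_*$, so the left-hand side is at most $2\|b\|_*$. As $3e^{-1/4}>2$, this settles the case $u^2>1/2$.

Suppose that $u^2\le1/2$. Let $n=b/|b|$, and let $V^\perp$ be the component of $V$ orthogonal to $n$. The function $\phi(t)=\mathbb E\Phi_0(s+atn+aV^\perp)$ is convex and $(\|b\|_*/u)$-Lipschitz. Hence $\phi''$ is a non-negative measure of mass at most $2\|b\|_*/u$.

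Let $\varphi$ be the standard normal density, and put $\Psi(t)=\Phi(s+atn)$. Then $\Psi''(t)=\int\varphi(r-t)\,\phi''(dr)$. For $0\le t\le u$:

- if $r\le1/u$, then $\varphi(r-t)\le e\,\varphi(r)$;
- if $r>1/u$, then $r-t\ge1/(2u)$, and $\varphi(r-t)\le e^{-1/(8u^2)}$.

Therefore $\Psi''(t)\le e\,\Psi''(0)+2\|b\|_*u^{-1}e^{-1/(8u^2)}$ on $[0,u]$. The left-hand side of (ii) is at most $\frac{u^2}2\sup_{[0,u]}\Psi''$, and $u^2\Psi''(0)=b^THb$. ∎

## Appendix G. Proof of Theorem 3

The vector $B_tV$ has the same law as $aH_tV+(\kappa/\lambda)V'$, with $V'$ an independent copy of $V$. By Lemma 4(i),

$$\omega(B_tK)=\mathbb E\|B_tV\|\le2\kappa .$$

So Theorem 1 applies at each step, and it gives the bound on the cost.

Let $Y_t$ be the perturbed point used at step $t$, and let $b_t=\nabla f_t(Y_t)$. We have $B_t^2\succeq2(a\kappa/\lambda)H_t$ and $B_t\succeq(\kappa/\lambda)I$. Put $q=\lceil\log2T\rceil$. By Theorem 1, conditionally on the past and on $Y_t$,

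$$\mathbb E\,\widehat b_t=b_t,\qquad\mathbb E\,\widehat b_t^{\,T}H_t\widehat b_t\le\frac{C\kappa\lambda}a,\qquad\|\widehat b_t\|_{L^{2q+2}}\le\Lambda:=C_1q^2\sqrt d\,\lambda,\tag{9}$$

where $C_1$ is an absolute constant. Choose

$$a:=\max\big(\lambda\sqrt{T/d},\ 5\sqrt q\,\Lambda\big).\tag{10}$$

If $\|y\|\le1$, then $|y|^2=\mathbb E\langle y,V\rangle^2\le\lambda_*^2$. By duality, $\|b\|_*\le\lambda_*|b|$ for all $b$. Using $e^{-t}\le(q/t)^q$ and (9), we get

$$\mathbb E\Big[\|\widehat b_t\|_*\,e^{-a^2/(8|\widehat b_t|^2)}\Big]\le\lambda_*\Lambda\Big(\frac{8q\Lambda^2}{a^2}\Big)^q\le a\lambda_*e^{-q}\le\frac{a\lambda_*}T .$$

Apply Lemma 4(ii) with $s=S_{t-1}$ and $b=-\widehat b_t$, and sum over $t$. We have $\Phi(0)\le a\lambda_*$ and $\Phi(S_T)\ge\Phi_0(S_T)\ge\langle S_T,y\rangle$. Hence

$$\mathbb E\sum_{t=1}^T\langle b_t,y_t-y\rangle=\mathbb E\sum_{t=1}^T\langle\widehat b_t,y_t-y\rangle\le4a\lambda_*+\frac{CT\kappa\lambda}a .$$

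By convexity and the Lipschitz property,

$$f_t(y_t)-f_t(y)\le\langle b_t,y_t-y\rangle+2\|Y_t-y_t\| .$$

The last terms contribute at most $2T\delta\lambda=2$ in expectation. With (10) and $\lambda\lambda_*\le\kappa d$, the sum in Theorem 3 is thus at most $C\kappa(\sqrt{dT}+d^{3/2}q^{5/2})$.

If $T\le d^4$, then $q\le C\log2d$. Otherwise $d\,q^{5/2}\le T^{1/4}q^{5/2}\le C\sqrt T$, and the second term is absorbed by the first. ∎

## Appendix H. Proof of Theorem 4

*Upper bound.* Apply Theorem 3 to $T=\lfloor N/C\rfloor$ independent copies of $F$, and return the average of the $y_t$. Each $y_t$ is independent of $f_t$, so the bound follows by convexity. If $N<C$, the trivial bound $\mathcal O(N)\le2$ suffices.

*Construction for the lower bound.* Use the coordinates of (F2). Put

$$n=\lceil64N/d\rceil,\qquad\nu=\frac1{8\lambda_*},\qquad\alpha=\frac{8\nu\lambda}{\sqrt n}.$$

For independent $V_1,\dots,V_n$, let $\xi_i=V_i\mathbf 1_{\{\|V_i\|_*\le4\lambda_*\}}$. Define

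$$\psi(y):=\max_{\|b\|_*\le1/2}\Big\{\langle b,y\rangle-\frac{|b|^2}{2\alpha}\Big\},\qquad F_i(y):=\psi(y)-\nu\langle\xi_i,y\rangle .$$

Each $F_i$ satisfies (A2). Let $F$ be uniform on $F_1,\dots,F_n$, so that

$$f(y)=\psi(y)-\langle\mu,y\rangle,\qquad\mu:=\frac\nu n\sum_{i=1}^n\xi_i .$$

We let the algorithm choose the index $i$ at every evaluation, which can only help it. An evaluation of $F_i$ reveals one linear functional of $\xi_i$. All expectations below include the draw of the $\xi_i$.

*The optimal value.* The truncation removes an event of probability at most $1/16$, and $\mathbb E|V|^4\le3d^2$. Hence $\mathbb E|\xi_i|^2\ge d/2$, and $\mathbb E|\mu|^2\ge\nu^2d/(2n)$.

With independent random signs $\epsilon_i$, the vectors $\xi_i+\epsilon_i(V_i-\xi_i)$ are independent and standard Gaussian. Jensen's inequality over the signs gives

$$\mathbb E|\mu|^4\le3\nu^4d^2/n^2,\qquad\mathbb E\|\mu\|^2\le\nu^2\lambda^2/n .$$

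So $\mathbb P(\|\mu\|>\alpha)\le1/64$. By the Cauchy–Schwarz inequality, $\mathbb E[|\mu|^2\mathbf 1_{\{\|\mu\|\le\alpha\}}]\ge\nu^2d/(4n)$.

When $\|\mu\|\le\alpha$, the point $\mu/\alpha$ is feasible. Since $\psi(y)\le\alpha|y|^2/2$, its value is at most $-|\mu|^2/(2\alpha)$. In all cases $f(0)=0$. Thus

$$\mathbb E\min_{\mathcal X}f\le-\frac{\nu^2d}{8\alpha n}.\tag{11}$$

*The value reached by the algorithm.* Let $\mathcal T$ be the record of the internal randomness and of all observations. Put $Z_i=\mathbb E[\xi_i\mid\mathcal T]$, and let $\tau_i$ be the number of evaluations of $F_i$.

Apply Lemma 3 to $\xi_i$, treating the other vectors as internal randomness. As $\mathbb E\langle Z_i,\xi_i\rangle=\mathbb E|Z_i|^2$, this gives $\mathbb E|Z_i|^2\le8\,\mathbb E\tau_i$.

Every observation involves a single $\xi_i$, so the $\xi_i$ remain independent given $\mathcal T$. Hence $\mathbb E\langle Z_i,Z_k\rangle=\mathbb E\langle\xi_i,\xi_k\rangle=0$ for $i\ne k$. The vector $\bar\mu=\mathbb E[\mu\mid\mathcal T]$ therefore satisfies

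$$\mathbb E|\bar\mu|^2\le\frac{8\nu^2N}{n^2}\le\frac{\nu^2d}{8n}.$$

Since $\|\bar\mu\|_*\le1/2$, the definition of $\psi$ gives

$$\mathbb Ef(\widehat y)=\mathbb E\{\psi(\widehat y)-\langle\bar\mu,\widehat y\rangle\}\ge-\frac{\mathbb E|\bar\mu|^2}{2\alpha}\ge-\frac{\nu^2d}{16\alpha n}.$$

Together with (11), the expected error is at least

$$\frac{\nu^2d}{16\alpha n}=\frac d{1024\,\lambda\lambda_*\sqrt n}\ge\frac1{1024\,\kappa\sqrt n}\ge\frac c\kappa\min\Big(1,\sqrt{\frac dN}\Big).$$

The worst-case error is at least this average. ∎
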